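\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\def\E{\mathbb{E}}
\def\bd{\mathbf{d}}\def\bg{\mathbf{g}}\def\bq{\mathbf{q}}\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\bE{\mathbf{E}}\def\bM{\mathbf{M}}
\def\tx{\tilde{\mathbf{x}}}\def\hx{\hat{\mathbf{x}}}
\allowdisplaybreaks

\title{\bf A Short Convergence Proof for Compressed Zeroth-Order\\ Stochastic Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
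This paper revisits the compressed zeroth-order stochastic distributed (CZSD) algorithm of Wang, Yi, and Hong. We give a short, self-contained proof of their three convergence theorems: the rate $\mathcal O(\sqrt p/\sqrt{nT})$ for smooth nonconvex costs, the rate $\mathcal O(p/(nT))$ under the Polyak--{\L}ojasiewicz condition, and linear convergence when the additive variance terms also vanish. The proof views CZSD as a time-invariant compressed averaging scheme whose input is the gradient estimate. This scheme contracts a sum of three squares that does not involve the cost functions. The contraction, a second-moment bound, and the usual descent inequality give all three rates, on a parameter range that contains the original one.
\end{abstract}

\section{INTRODUCTION}

In distributed nonconvex optimization, agents may have to work both with compressed messages and without gradients. Wang, Yi, and Hong \cite{WYH} addressed the two restrictions together. Their CZSD algorithm combines the zeroth-order primal--dual method of \cite{Yi22} with the compression scheme of \cite{Yi23}. Their main result is linear speedup: with $n$ agents in dimension $p$, the mean squared gradient over $T$ iterations is $\mathcal O(\sqrt p/\sqrt{nT})+\mathcal O(n/T)$.

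The proof in \cite{WYH} uses a Lyapunov function with five terms. Two of them, a dual term and a cross term, contain the local gradients, a time-varying gain, and a generalized inverse of the Laplacian. Compression error, estimation error, and the drift of the gradients and gains must therefore be bounded together, which takes dozens of auxiliary constants. The same five terms are used in \cite{WYHL}, which removes the assumption on data heterogeneity, and a five-term function is also used for the first-order method of \cite{Xie}.

Shorter arguments are known for other algorithms, and we borrow from them. Koloskova et al.\ \cite{KSJ,KLSJ} analyze CHOCO-SGD as a gradient perturbation of a contractive averaging scheme. This is the closest precedent for our approach, although their scheme has no dual variable and their stochastic gradients have bounded second moments. Pairing a descent inequality with a consensus recursion is standard, see \cite{KLBJS}. A Lyapunov function in which the network error is weighted by the step size appears in \cite{HP} for compressed exact diffusion with first-order oracles. Finally, Kia, Cort\'es, and Mart\'inez \cite[Eq.~(14)]{KCM} use the square of a primal-plus-dual variable for the uncompressed continuous-time flow with strongly convex costs. None of these results covers CZSD.

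This leads to the following question: \emph{can the guarantees of CZSD be proved, for all the parameters allowed in \cite{WYH}, by analyzing communication separately from optimization?} We show that they can.

{\bf Main Contributions:} The algorithm and its rates are due to \cite{WYH}. Our contribution is the proof.

(i) One estimate, Lemma~\ref{lem:net}, replaces the consensus, dual, cross, and compression lemmas of \cite{WYH}. It uses no property of the cost functions and no inverse Laplacian. It is the same for constant and varying step sizes.

(ii) A two-term Lyapunov function then gives Theorems~\ref{thm:1}--\ref{thm:3}, which imply the three theorems of \cite{WYH}. No lemma of \cite{WYH} is assumed.

(iii) The parameter conditions are explicit and weaker than the original ones. In particular, the normalized consensus gain need not shrink with the condition number of the graph.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=\langle x,Ax\rangle$. The unit ball and sphere of $\mathbb R^p$ are $\mathbb B^p$ and $\mathbb S^p$. Bold letters stack local vectors, as in $\bx_k=\col(x_{1,k},\dots,x_{n,k})$, and bars average them, as in $\bar x_k=\frac1n\sum_ix_{i,k}$. The orthogonal projection that removes the average is $\bE=(\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top)\otimes\mathbf I_p$.

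{\bf Organization:} Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:alg} recalls the algorithm and states four lemmas, Section~\ref{sec:main} gives the rates, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:ineq}--\ref{app:t3} contain the proofs. Appendix~\ref{app:range} compares our parameter conditions with those of \cite{WYH}.

\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{WYH}. A group of $n\ge2$ agents seeks to solve
\[
\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi_i}[F_i(x,\xi_i)],
\]
where $f^*=\inf_x f(x)>-\infty$.

\subsection{Communication Network and Compression}

The agents are the nodes of a connected undirected weighted graph with Laplacian $L$. Let $\rho_2$ and $\rho$ be the smallest positive eigenvalue and the largest eigenvalue of $L$. Messages pass through a possibly random compressor $\mathcal C$.

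\begin{assumption}[Generalized contractive compressor]\label{as:comp}
There are $\delta\in(0,1]$ and $r>0$ with $\E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2$ for all $x\in\mathbb R^p$.
\end{assumption}

Fix $\omega\in(0,1/r]$, and put $c=\delta\omega r\in(0,1]$ and $\delta_0=2r^2(1-\delta)+2(1-r)^2$. Then
\begin{equation}\label{eq:comp}
\E\|\mathcal C(x)-x\|^2\le\delta_0\|x\|^2,\qquad \E\|x-\omega\mathcal C(x)\|^2\le(1-c)\|x\|^2 .
\end{equation}
These bounds are also used in \cite{Yi23,WYH}. They follow from the convexity of $\|\cdot\|^2$, because with $e=\mathcal C(x)/r-x$ the two vectors are $re+(r-1)x$ and $(1-\omega r)x-\omega re$.

\subsection{Stochastic Zeroth-Order Gradient Estimator}

At iteration $k$, agent $i$ draws a copy $\xi_{i,k}$ of $\xi_i$ and a uniform direction $\zeta_{i,k}\in\mathbb S^p$, and computes
\[
g_{i,k}=\frac{p}{\mu_{i,k}}\big(F_i(x_{i,k}+\mu_{i,k}\zeta_{i,k},\xi_{i,k})-F_i(x_{i,k},\xi_{i,k})\big)\zeta_{i,k}.
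\]
The radii $\mu_{i,k}>0$ are deterministic, and $\mu_k=\max_i\mu_{i,k}$. The samples, the directions, and the compressor randomness of the different iterations are mutually independent.

\subsection{Other Assumptions}

The following conditions are required for all $i\in[n]$ and $x\in\mathbb R^p$.

\begin{assumption}[Smoothness]\label{as:smooth}
For some $\ell>0$, the gradient $\nabla F_i(\cdot,\xi_i)$ is almost surely $\ell$-Lipschitz.
\end{assumption}

\begin{assumption}[Relaxed growth condition]\label{as:growth}
$\E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\eta_1^2\|\nabla f_i(x)\|^2+\sigma_1^2$.
\end{assumption}

\begin{assumption}[State-dependent variance]\label{as:het}
$\|\nabla f_i(x)-\nabla f(x)\|^2\le\eta_2^2\|\nabla f(x)\|^2+\sigma_2^2$.
\end{assumption}

\begin{assumption}[Polyak--{\L}ojasiewicz condition]\label{as:pl}
For some $\nu>0$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.
\end{assumption}

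Assumption~\ref{as:pl} is used only in Theorems~\ref{thm:2} and~\ref{thm:3}. We abbreviate
\[
\eta=(1+\eta_1^2)(1+\eta_2^2),\qquad \sigma^2=\sigma_1^2+(1+\eta_1^2)\sigma_2^2 .
\]

\section{Algorithm and Analysis}\label{sec:alg}

We first rewrite CZSD as an averaging scheme with an input. We then state three component lemmas and combine them in a Lyapunov function.

\subsection{Algorithm Description}

CZSD \cite[Algorithm~1]{WYH} starts from given points $x_{i,0}$ and $v_{i,0}=y_{i,0}=z_{i,0}=0$. Agent $i$ transmits $q_{i,k}=\mathcal C(x_{i,k}-y_{i,k})$ and updates
\begin{align*}
x_{i,k+1}&=x_{i,k}-\alpha_k\beta_k\Big(z_{i,k}+\sum\nolimits_jL_{ij}q_{j,k}\Big)-\alpha_k(\gamma_kv_{i,k}+g_{i,k}),\\
v_{i,k+1}&=v_{i,k}+\alpha_k\gamma_k\Big(z_{i,k}+\sum\nolimits_jL_{ij}q_{j,k}\Big),\\
y_{i,k+1}&=y_{i,k}+\omega q_{i,k},\qquad z_{i,k+1}=z_{i,k}+\omega\sum\nolimits_jL_{ij}q_{j,k}.
\end{align*}
As in all three theorems of \cite{WYH}, we take $\omega\in(0,1/r]$, a positive non-decreasing sequence $\{\gamma_k\}$, and
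\[
\beta_k=\epsilon_1\gamma_k,\qquad\alpha_k=\epsilon_2/\gamma_k
\]
with constants $\epsilon_1,\epsilon_2>0$. By induction, $z_{i,k}=\sum_jL_{ij}y_{j,k}$. With $\bM=\epsilon_1\epsilon_2L\otimes\mathbf I_p$, $\hx_k=\by_k+\bq_k$, and $\Delta_k=\bM\hx_k+\epsilon_2\bv_k$, the algorithm becomes
\begin{equation}\label{eq:system}
\bx_{k+1}=\bx_k-\Delta_k-\alpha_k\bg_k,\qquad
\epsilon_1\bv_{k+1}=\epsilon_1\bv_k+\bM\hx_k,\qquad
\by_{k+1}=\by_k+\omega\bq_k .
\end{equation}
The cost functions and the time-varying gains now enter only through the input $\alpha_k\bg_k$. Since $\mathbf 1_n^\top L=0$, we also have
\begin{equation}\label{eq:avg}
\bE\bv_k=\bv_k,\qquad\bE\Delta_k=\Delta_k,\qquad\bar x_{k+1}=\bar x_k-\alpha_k\bar g_k .
\end{equation}

The analysis uses the constants
\[
b=\frac{\epsilon_2}{\epsilon_1},\quad\tau=\epsilon_1\epsilon_2\rho_2,\quad s=\epsilon_1\epsilon_2\rho,\quad
K=\frac{4\delta_0s}{c},\quad B=\frac{2(2+K)}{b},\quad\lambda=\frac{4\ell^2}{\tau}.
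\]
Thus $\tau\bE\preceq\bM\preceq s\bE$, and we call $s$ the normalized consensus gain. Our parameter conditions are
\begin{gather}
\epsilon_1^2\rho_2\ge8,\qquad 4s\max\{1,\sqrt{\delta_0}\}\le c,\label{eq:gain}\\
\gamma_0\ge\gamma_*\triangleq16\ell\max\Big\{\epsilon_2p\eta,\ \sqrt{(2+K)p\eta/\rho_2}\Big\}.\label{eq:step}
\end{gather}

\subsection{Component Lemmas}

Define
\[
\tx_k=\bE\bx_k,\qquad\bw_k=\tx_k+\epsilon_1\bv_k,\qquad\bd_k=\bx_k-\by_k .
\]
The Lyapunov function has two components:
\begin{align*}
&\text{(Network error)}&V_k&=\tfrac1n\E\big[\|\tx_k\|^2+\|\bw_k\|^2+K\|\bd_k\|^2\big],\\
&\text{(Optimality)}&D_k&=\E[f(\bar x_k)]-f^*.
\end{align*}
We also write
\[
X_k=\frac1n\sum_{i=1}^n\E\|x_{i,k}-\bar x_k\|^2\le V_k,\qquad G_k=\E\|\nabla f(\bar x_k)\|^2,\qquad S_k=\frac1n\E\|\bg_k\|^2 .
\]

\begin{remark}
The variable $\bw_k$ serves two purposes. First, the compressed term $\bM\hx_k$ cancels from its update. Second, $\epsilon_2\bv_k=b(\bw_k-\tx_k)$ is subtracted from both $\tx_k$ and $\bw_k$, so the resulting inner products add up to a difference of squares.
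\end{remark}

\begin{lemma}[Network error]\label{lem:net}
Under Assumption~\ref{as:comp} and \eqref{eq:gain}, for square-integrable inputs $\bg_k$,
\[
V_{k+1}\le\Big(1-\frac b2\Big)V_k-\frac\tau2X_k+B\alpha_k^2S_k .
\]
\end{lemma}

The next two estimates are standard in zeroth-order optimization, cf.\ \cite{Yi22}. We include their proofs.

\begin{lemma}[Second moment]\label{lem:mom}
Under Assumptions~\ref{as:smooth}--\ref{as:het},
\[
S_k\le4p\big(\eta G_k+\ell^2X_k+\sigma^2+p\ell^2\mu_k^2\big).
\]
\end{lemma}

\begin{lemma}[Optimality]\label{lem:opt}
Under Assumptions~\ref{as:comp}--\ref{as:het}, if $\alpha_k\ell\le1$, then
\[
D_{k+1}\le D_k-\frac{\alpha_k}2G_k+\alpha_k\ell^2(X_k+\mu_k^2)+\frac{\ell\alpha_k^2}{2n}S_k .
\]
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:net}--\ref{lem:opt} are proved in Appendix~\ref{app:lem}.
\end{proof}

\subsection{Lyapunov Function}

Let
\[
\mathcal L_k=D_k+\lambda\alpha_kV_k,\qquad\chi_k=\frac{2p\ell\alpha_k}{n}+4p\lambda B\alpha_k^2 .
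\]
The weight $\lambda\alpha_k$ makes the term $-\frac\tau2X_k$ of Lemma~\ref{lem:net} absorb every other occurrence of $X_k$.

\begin{lemma}[Lyapunov function]\label{lem:lyap}
Under Assumptions~\ref{as:comp}--\ref{as:het}, \eqref{eq:gain}, and \eqref{eq:step},
\begin{align}
\mathcal L_{k+1}&\le D_k-\frac{\alpha_k}4G_k+\Big(1-\frac b2\Big)\lambda\alpha_kV_k+R_k,\label{eq:L}\\
V_{k+1}&\le\Big(1-\frac b2\Big)V_k+4pB\alpha_k^2\big(2\eta\ell D_k+\sigma^2+p\ell^2\mu_k^2\big),\label{eq:V}
\end{align}
where $R_k=\alpha_k\ell^2\mu_k^2+\alpha_k\chi_k(\sigma^2+p\ell^2\mu_k^2)$. If, in addition,
\begin{equation}\label{eq:mu}
\mu_k\le\kappa_\mu\sqrt{p\alpha_k/(n+p)}
\end{equation}
for a constant $\kappa_\mu>0$, then, with $\bar\sigma^2=\sigma^2+\ell\kappa_\mu^2$,
\begin{equation}\label{eq:R}
\sigma^2+p\ell^2\mu_k^2\le\bar\sigma^2,\qquad R_k\le\bar\sigma^2\alpha_k\chi_k .
\end{equation}
\end{lemma}
\begin{proof}
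Add $\lambda\alpha_k$ times Lemma~\ref{lem:net} to Lemma~\ref{lem:opt} and insert Lemma~\ref{lem:mom}. Appendix~\ref{app:lem} gives the computation.
\end{proof}

\section{Main Results}\label{sec:main}

Constants hidden in $\mathcal O(\cdot)$ may depend on the constants in the assumptions, on $\rho_2,\rho,\omega,\epsilon_1,\epsilon_2,\kappa_\mu$, on the parameters $\epsilon_3$ and $\tilde\varepsilon$ below, and on the initial values $D_0$ and $V_0\le(2+K)\|\bx_0\|^2/n$. They do not otherwise depend on $n$, $p$, $T$, $k$, or $\gamma_0$.

We begin with the main theorem, in which the horizon $T$ is fixed.

\begin{theorem}[Stationary point]\label{thm:1}
Let Assumptions~\ref{as:comp}--\ref{as:het} hold. Run CZSD with \eqref{eq:gain}, \eqref{eq:mu}, and
\[
\alpha_k=\frac{\sqrt n}{\sqrt{pT}},\qquad T\ge\frac{n\gamma_*^2}{p\epsilon_2^2}.
\]
Then
\begin{equation}\label{eq:t1a}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(\bar x_k)\|^2\le4(D_0+2\ell\bar\sigma^2)\frac{\sqrt p}{\sqrt{nT}}+\frac{4\lambda(V_0+4B\bar\sigma^2n)}{T}
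=\mathcal O\Big(\frac{\sqrt p}{\sqrt{nT}}\Big)+\mathcal O\Big(\frac nT\Big).
\end{equation}
If also $T\ge n^3/p$, then
\begin{equation}\label{eq:t1b}
\E[f(\bar x_T)]-f^*=\mathcal O(1),\qquad\frac1n\sum_{i=1}^n\E\|x_{i,T}-\bar x_T\|^2=\mathcal O\Big(\frac nT\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:t1}.
\end{proof}

With Assumption~\ref{as:pl}, the same lemma handles decreasing step sizes.

\begin{theorem}[Global optimum]\label{thm:2}
Let Assumptions~\ref{as:comp}--\ref{as:pl} hold. Run CZSD with \eqref{eq:gain}, \eqref{eq:mu}, and
\[
\gamma_k=\epsilon_3(k+m),\qquad\vartheta\triangleq\frac{\nu\epsilon_2}{2\epsilon_3}>2,\qquad m\ge1,\qquad\epsilon_3m\ge\max\{\gamma_*,\epsilon_1\ell\}.
\]
Then, for every $T\ge1$, the consensus error satisfies $X_T=\mathcal O(p/T^2)$, and
\begin{equation}\label{eq:t2}
\E[f(\bar x_T)]-f^*\le\frac{8\vartheta^2\ell\bar\sigma^2}{(\vartheta-1)\nu^2}\cdot\frac{p}{n(T+m)}+\mathcal O\Big(\frac p{(T+m)^2}\Big)+\mathcal O\Big(\frac{m^\vartheta}{(T+m)^\vartheta}\Big).
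\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:t2}.
\end{proof}

\begin{remark}
The leading coefficients in \eqref{eq:t1a} and \eqref{eq:t2} involve neither the graph nor the compressor. This is the linear speedup established in \cite{WYH}.
\end{remark}

When the additive variance terms vanish, a constant step size suffices.

\begin{theorem}[Linear convergence]\label{thm:3}
Let Assumptions~\ref{as:comp}--\ref{as:pl} hold with $\sigma_1=\sigma_2=0$. Run CZSD with \eqref{eq:gain}, $\gamma_k=\gamma\ge\gamma_*$, and $\mu_k\le\kappa_\mu\tilde\varepsilon^k$, where $\tilde\varepsilon\in(0,1)$. Then, with $\alpha=\epsilon_2/\gamma$,
\[
X_k+D_k=\mathcal O(\varepsilon^k),\qquad\varepsilon=\frac12+\frac12\max\Big\{1-\frac b2,\ 1-\frac{\nu\alpha}2,\ \tilde\varepsilon^2\Big\}<1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:t3}.
\end{proof}

The last statement confirms that the original theorems are recovered in full.

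\begin{proposition}[Parameter ranges]\label{prop:range}
For $j=1,2,3$, every parameter choice allowed in \cite[Theorem~$j$]{WYH} is allowed in Theorem~$j$ above, and the conclusion above implies the one in \cite{WYH}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

\begin{remark}
The inclusion is strict. The conditions of \cite{WYH} force $s<c\rho_2/(16\rho)$ and $\delta_0s\le2c$, whereas \eqref{eq:gain} allows $s=c/(4\max\{1,\sqrt{\delta_0}\})$ on every connected graph.
\end{remark}

\begin{remark}
We never use the fact that the dual variable compensates for the differences between local gradients. For a first-order method this would lose something, since that compensation removes $\sigma_2$ from the rate. For the two-point estimator, $p\sigma_2^2$ already enters the variance bound, and hence the leading term, both here and in \cite{WYH}.
\end{remark}

\section{Conclusions}\label{sec:concl}

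The convergence theorems for CZSD follow from one contraction estimate for the communication scheme and two standard estimates for the oracle. Lemma~\ref{lem:net} depends on the oracle only through its second moment, so it can be reused unchanged with other gradient estimators.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Useful Inequalities}\label{app:ineq}

For vectors $a,a'$ and $t\in(0,1)$, convexity of $\|\cdot\|^2$ and $1-2t\le(1-t)^2$ give
\begin{equation}\label{eq:young}
\|a+a'\|^2\le\frac{\|a\|^2}{1-t}+\frac{\|a'\|^2}{t},\qquad\frac{1-2t}{1-t}\le1-t .
\end{equation}
A function $\phi$ with $\ell$-Lipschitz gradient satisfies
\begin{equation}\label{eq:taylor}
|\phi(x+a)-\phi(x)-\langle\nabla\phi(x),a\rangle|\le\tfrac\ell2\|a\|^2 .
\end{equation}
Taking expectations with $\phi=F_i(\cdot,\xi_i)$ shows that $\nabla f_i=\E\nabla F_i(\cdot,\xi_i)$, so $\nabla f_i$ and $\nabla f$ are $\ell$-Lipschitz. Taking $\phi=f$ and $a=-\nabla f(x)/\ell$ gives
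\begin{equation}\label{eq:gap}
\|\nabla f(x)\|^2\le2\ell(f(x)-f^*).
\end{equation}

\subsection{Proof of Lemmas~\ref{lem:net}--\ref{lem:lyap}}\label{app:lem}

Under Assumptions~\ref{as:comp}--\ref{as:het}, all iterates of CZSD are square integrable, by induction from \eqref{eq:comp}, \eqref{eq:system}, and Lemma~\ref{lem:mom}.

\subsubsection*{1) Proof of Lemma~\ref{lem:net}}

Condition \eqref{eq:gain} gives
\begin{equation}\label{eq:small}
8b\le\tau\le s\le\frac c4\le\frac14,\qquad 1+\frac{2K}c=1+\frac{8\delta_0s}{c^2}\le\frac1{4s}+\frac1{2s}=\frac3{4s}.
\end{equation}
Let $\bu_k=\col(\tx_k,\bw_k,\sqrt K\bd_k)$, so that $nV_k=\E\|\bu_k\|^2$. We omit the index $k$. By \eqref{eq:system} and \eqref{eq:avg},
\begin{equation}\label{eq:split}
\bu_{k+1}=\bu^\circ-\alpha\col(\bE\bg,\bE\bg,\sqrt K\bg),\qquad
\bu^\circ=\col\big(\tx-\Delta,\ \bw-\epsilon_2\bv,\ \sqrt K(\bd-\omega\bq-\Delta)\big).
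\end{equation}
We first bound $\bu^\circ$, which is the step with zero input. Since $\Delta=\bM\hx+\epsilon_2\bv$ and $\langle\tx+\bw,\epsilon_2\bv\rangle=b(\|\bw\|^2-\|\tx\|^2)$,
\[
\|\tx-\Delta\|^2+\|\bw-\epsilon_2\bv\|^2=(1+2b)\|\tx\|^2+(1-2b)\|\bw\|^2-2\langle\tx,\bM\hx\rangle+\|\Delta\|^2+\|\epsilon_2\bv\|^2 .
\]
By polarization, $\hx-\bx=\bq-\bd$, \eqref{eq:comp}, and $s\delta_0=cK/4$,
\[
2\E\langle\tx,\bM\hx\rangle=\E\big[\|\bx\|_\bM^2+\|\hx\|_\bM^2-\|\hx-\bx\|_\bM^2\big]\ge\E\big[\tau\|\tx\|^2+\|\hx\|_\bM^2-\tfrac{cK}4\|\bd\|^2\big].
\]
By \eqref{eq:young} with $t=c/2$, and \eqref{eq:comp},
\[
\E\|\bd-\omega\bq-\Delta\|^2\le\big(1-\tfrac c2\big)\E\|\bd\|^2+\tfrac2c\E\|\Delta\|^2 .
\]
Together, these three relations give
\[
\E\|\bu^\circ\|^2\le\E\big[(1+2b-\tau)\|\tx\|^2+(1-2b)\|\bw\|^2+(1-\tfrac c4)K\|\bd\|^2+J\big],
\]
where $J=(1+2K/c)\|\Delta\|^2+\|\epsilon_2\bv\|^2-\|\hx\|_\bM^2$. From \eqref{eq:young} with $t=1/4$ and $\bM^2\preceq s\bM$, we have $\|\Delta\|^2\le\frac{4s}3\|\hx\|_\bM^2+4\|\epsilon_2\bv\|^2$. Hence, by \eqref{eq:small},
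\[
J\le\frac4s\|\epsilon_2\bv\|^2=\frac{4b^2}s\|\bw-\tx\|^2\le b\big(\|\tx\|^2+\|\bw\|^2\big).
\]
Since $4b\le\tau/2$ and $b\le c/4$, we obtain
\[
\tfrac1n\E\|\bu^\circ\|^2\le(1-b)V_k-\tfrac\tau2X_k .
\]
The input term in \eqref{eq:split} has squared norm at most $(2+K)\alpha^2\|\bg\|^2$. Applying \eqref{eq:young} to \eqref{eq:split} with $t=b/2$ proves the lemma. \qed

\subsubsection*{2) Proof of Lemma~\ref{lem:mom}}

Let $\E_k$ denote expectation given $\bx_k$, and omit the index $k$ elsewhere. By \eqref{eq:taylor},
\[
\|g_i\|\le p|\langle\nabla F_i(x_i,\xi_i),\zeta_i\rangle|+p\ell\mu/2 .
\]
Using $\E[\zeta_i\zeta_i^\top]=\mathbf I_p/p$ and then Assumption~\ref{as:smooth},
\[
\E_k\|g_i\|^2\le2p\,\E_k\|\nabla F_i(x_i,\xi_i)\|^2+\tfrac12p^2\ell^2\mu^2
\le4p\big(\E_k\|\nabla F_i(\bar x,\xi_i)\|^2+\ell^2\|x_i-\bar x\|^2+p\ell^2\mu^2\big).
\]
A second moment is the squared mean plus the variance. Applying this first over $\xi_i$ and then over $i$, Assumptions~\ref{as:growth} and~\ref{as:het} give
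\[
\frac1n\sum_i\E_k\|\nabla F_i(\bar x,\xi_i)\|^2\le\frac{1+\eta_1^2}n\sum_i\|\nabla f_i(\bar x)\|^2+\sigma_1^2\le\eta\|\nabla f(\bar x)\|^2+\sigma^2 .
\]
Average the bound on $\E_k\|g_i\|^2$ over $i$ and take expectations. \qed

\subsubsection*{3) Proof of Lemma~\ref{lem:opt}}

As observed in \cite{FKM}, the divergence theorem gives
\[
\E_kg_i=\frac p{\mu_i}\E_k[f_i(x_i+\mu_i\zeta_i)\zeta_i]=\frac1{\operatorname{vol}(\mathbb B^p)}\int_{\mathbb B^p}\nabla f_i(x_i+\mu_ia)\,da .
\]
Thus $\|\E_kg_i-\nabla f_i(\bar x)\|\le\ell(\|x_i-\bar x\|+\mu)$. Put $h=\E_k\bar g$. Jensen's inequality and the conditional independence of $g_1,\dots,g_n$ give, respectively,
\[
\E\|h-\nabla f(\bar x)\|^2\le2\ell^2(X_k+\mu^2),\qquad\E\|\bar g-h\|^2\le S_k/n .
\]
By \eqref{eq:avg}, \eqref{eq:taylor}, and $\alpha\ell\le1$,
\begin{align*}
\E_kf(\bar x_{k+1})&\le f(\bar x)-\alpha\langle\nabla f(\bar x),h\rangle+\tfrac\alpha2\|h\|^2+\tfrac{\ell\alpha^2}2\E_k\|\bar g-h\|^2\\
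&=f(\bar x)-\tfrac\alpha2\|\nabla f(\bar x)\|^2+\tfrac\alpha2\|h-\nabla f(\bar x)\|^2+\tfrac{\ell\alpha^2}2\E_k\|\bar g-h\|^2 .
\end{align*}
Take expectations and insert the two preceding bounds. \qed

\subsubsection*{4) Proof of Lemma~\ref{lem:lyap}}

Since $\lambda B=8(2+K)\ell^2/(\epsilon_2^2\rho_2)$ and $\alpha_k\le\epsilon_2/\gamma_0$, condition \eqref{eq:step} gives
\begin{equation}\label{eq:alpha}
16p\eta\ell\alpha_k\le1,\qquad32p\eta\lambda B\alpha_k^2\le1,\qquad\text{and hence}\quad\chi_k\le\eta\chi_k\le\tfrac14 .
\end{equation}
By Lemmas~\ref{lem:net} and~\ref{lem:opt}, $\alpha_{k+1}\le\alpha_k$, and $\lambda\tau/2=2\ell^2$,
\[
\mathcal L_{k+1}\le D_k+\Big(1-\frac b2\Big)\lambda\alpha_kV_k+\alpha_k\Big(-\frac12G_k-\ell^2X_k+\ell^2\mu_k^2+\chi_k\frac{S_k}{4p}\Big).
\]
Lemma~\ref{lem:mom} and \eqref{eq:alpha} now give \eqref{eq:L}.

For \eqref{eq:V}, insert Lemma~\ref{lem:mom} into Lemma~\ref{lem:net}. The coefficient of $X_k$ becomes $\tau(p\lambda B\alpha_k^2-\frac12)<0$, and $G_k\le2\ell D_k$ by \eqref{eq:gap}.

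Finally, \eqref{eq:mu} and \eqref{eq:alpha} give $\ell^2\mu_k^2\le\ell^2\kappa_\mu^2p\alpha_k/n\le\chi_k\ell\kappa_\mu^2/2$ and $p\ell^2\mu_k^2\le\ell^2\kappa_\mu^2p\alpha_k\le\ell\kappa_\mu^2/16$. This proves \eqref{eq:R}. \qed

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:t1}

Write $\alpha_k=\alpha$. The condition $T\ge n\gamma_*^2/(p\epsilon_2^2)$ is exactly \eqref{eq:step}. Since $p\alpha^2=n/T$, \eqref{eq:R} gives $TR_k\le\bar\sigma^2(2\ell+4\lambda Bn\alpha)$. Summing \eqref{eq:L} yields
\[
\mathcal L_k+\frac\alpha4\sum_{j=0}^{k-1}G_j\le D_0+2\ell\bar\sigma^2+\lambda\alpha(V_0+4B\bar\sigma^2n),\qquad0\le k\le T .
\]
Take $k=T$ and divide by $\alpha T/4$ to obtain \eqref{eq:t1a}.

If $T\ge n^3/p$, then $n\alpha\le1$, so the same inequality gives $D_k\le\mathcal L_k=\mathcal O(1)$ for all $k\le T$. Then \eqref{eq:V} and \eqref{eq:R} give $V_{k+1}\le(1-b/2)V_k+\mathcal O(n/T)$ for $k<T$. Hence $X_T\le V_T\le(1-b/2)^TV_0+\mathcal O(n/T)=\mathcal O(n/T)$, which proves \eqref{eq:t1b}. \qed

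\subsection{Proof of Theorem~\ref{thm:2}}\label{app:t2}

We first prove \eqref{eq:t2} and $\sup_kD_k=\mathcal O(1)$. Both are trivial if $f$ is constant. Otherwise \eqref{eq:gap} gives $\nu\le\ell$, so $\nu\alpha_k\le\ell\epsilon_2/\gamma_0\le b$. Put $t=k+m$. Then $\vartheta/t=\nu\alpha_k/2\le b/2<1$. From \eqref{eq:L}, \eqref{eq:R}, and $G_k\ge2\nu D_k$,
\[
\mathcal L_{k+1}\le\Big(1-\frac\vartheta t\Big)\mathcal L_k+\frac{(\vartheta-1)P}{t^2}+\frac{(\vartheta-2)Q}{t^3},\qquad
P=\frac{8\vartheta^2\ell\bar\sigma^2p}{(\vartheta-1)\nu^2n},\quad Q=\frac{32\vartheta^3\lambda B\bar\sigma^2p}{(\vartheta-2)\nu^3}.
\]
This is a recursion of Chung's type \cite{Chung}. For $j>0$, convexity of $t^{-j}$ gives $(1-j/t)t^{-j}\le(t+1)^{-j}$. Using this with $j=\vartheta,1,2$, induction on $k$ yields
\[
D_k\le\mathcal L_k\le\mathcal L_0\Big(\frac mt\Big)^\vartheta+\frac Pt+\frac Q{t^2}.
\]
By \eqref{eq:alpha}, $\mathcal L_0=\mathcal O(1)$ and $p/m=\nu p\alpha_0/(2\vartheta)\le1$. Both claims follow.

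Now \eqref{eq:V} and \eqref{eq:R} give $V_{k+1}\le(1-b/2)V_k+\mathcal O(p\alpha_k^2)$. Since $m\ge1$, we have $\alpha_{T-j}\le(j+1)\alpha_T$ for $1\le j\le T$. Therefore
\[
V_T\le\Big(1-\frac b2\Big)^TV_0+\mathcal O(p\alpha_T^2)\sum_{j\ge1}(j+1)^2\Big(1-\frac b2\Big)^{j-1}=\mathcal O\Big(\frac p{T^2}\Big),
\]
and $X_T\le V_T$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:3}}\label{app:t3}

We use twice the bound $\sum_{j=0}^{k-1}a^j\varepsilon^{k-1-j}\le\varepsilon^k/(\varepsilon-a)$, valid for $0\le a<\varepsilon$.

As $\sigma=0$, \eqref{eq:alpha} gives $R_k\le2p\alpha\ell^2\mu_k^2\le\ell\mu_k^2$. Thus \eqref{eq:L} and $G_k\ge2\nu D_k$ imply $\mathcal L_{k+1}\le\varepsilon\mathcal L_k+\ell\kappa_\mu^2\tilde\varepsilon^{2k}$. Since $\varepsilon-\tilde\varepsilon^2\ge(1-\tilde\varepsilon^2)/2$, we obtain $D_k\le\mathcal L_k=\mathcal O(\varepsilon^k)$.

Then \eqref{eq:V} and $p\alpha\le1/(16\ell)$ give $V_{k+1}\le(1-b/2)V_k+\mathcal O(\varepsilon^k)$. Since $\varepsilon-(1-b/2)\ge b/4$, we obtain $X_k\le V_k=\mathcal O(\varepsilon^k)$. \qed

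\subsection{Proof of Proposition~\ref{prop:range}}\label{app:range}

Here the symbols $\kappa_j$, $\tilde\kappa_0$, $\varepsilon_j$, $\tilde\varepsilon_j$, and $a_2$ denote the constants of \cite[Appendices~B--E]{WYH}, where $c_1=c/2$. The $\varepsilon_j$ are distinct from the gains $\epsilon_j$. We use only the definitions of these constants.

\emph{Condition \eqref{eq:gain}.} All three theorems of \cite{WYH} assume $\epsilon_1>\kappa_1=\max\{13/(2\rho_2),\rho_2\}$ and $0<\epsilon_2<\kappa_2(\epsilon_1)$. The first condition gives $\epsilon_1^2>\epsilon_1\rho_2>13/2$, so $\epsilon_1>2$ and $\epsilon_1^2\rho_2>8$. The second includes
\[
\varepsilon_4\epsilon_2<\varepsilon_3,\qquad\varepsilon_{13}\epsilon_2+\varepsilon_{14}\epsilon_2^2<\tfrac12(c+c^2)\le c,
\]
where
\begin{align*}
\varepsilon_3&=(2\rho_2\epsilon_1-13)/4\le\rho_2\epsilon_1/2,\\
\varepsilon_4&=(7+8/c)\rho^2\epsilon_1^2-\rho_2\epsilon_1+2\epsilon_1^2+2\epsilon_1+4+\rho\ge8\rho^2\epsilon_1^2/c,\\
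\varepsilon_{13}&=\delta_0(\rho\epsilon_1/2+2+\rho)\ge\delta_0\rho\epsilon_1/2,\\
\varepsilon_{14}&=\delta_0\big((7+8/c)\rho^2\epsilon_1^2-\rho_2\epsilon_1+2\epsilon_1^2+2\epsilon_1+3+\rho\ell^2\big)\ge8\delta_0\rho^2\epsilon_1^2/c .
\end{align*}
Hence $s<c\rho_2/(16\rho)\le c/16$ and $\delta_0(s/2+8s^2/c)\le c$. The former gives $s/2\ge8s^2/c$, so the latter gives $16\delta_0s^2\le c^2$. This proves \eqref{eq:gain}. We also obtain $\delta_0s\le2c$, that is, $K\le8$.

\emph{Condition \eqref{eq:step}.} Theorems~1 and~3 of \cite{WYH} require $\gamma_0\ge\tilde\kappa_0$, the first through its lower bound on $T$. Theorem~2 requires $\gamma_0=\epsilon_3m\ge\kappa_0$. Both thresholds are at least
\begin{equation}\label{eq:old}
\max\Big\{128\epsilon_2p\eta\ell,\ \ \frac{12}{\rho_2},\ \ \frac{128p\eta(\epsilon_1+1)^2\ell^2}{\rho_2}\Big\}.
\end{equation}
The first two entries come from $\varepsilon_0$, and the third from the terms $64p\eta\epsilon_2\tilde\varepsilon_{12}$ and $128p\eta\epsilon_2\varepsilon_{12}$, respectively. The first entry exceeds $16\ell\epsilon_2p\eta$. Multiplying the other two and using $(\epsilon_1+1)^2\ge4\epsilon_1>4\rho_2$ gives
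\[
\gamma_0^2\ge6144\,p\eta\ell^2/\rho_2\ge256(2+K)p\eta\ell^2/\rho_2 .
\]
So \eqref{eq:step} holds. As \cite[Theorem~1]{WYH} also assumes \eqref{eq:mu} and $T\ge n^3/p$, its three conclusions are \eqref{eq:t1a} and \eqref{eq:t1b}.

\emph{Theorem~2.} The conditions of \cite{WYH} include \eqref{eq:mu}, $m\ge2/(3a_2)$, and $\kappa_0\ge\varepsilon_{10}/(2a_2)$, where $0<a_2\le\epsilon_2/16$ and $\varepsilon_{10}\ge\epsilon_1$. Since $\epsilon_2=s/(\epsilon_1\rho)<1$, we get $m>1$. Multiplying $\gamma_0\ge8\epsilon_1/\epsilon_2$ by the third entry of \eqref{eq:old} gives $\gamma_0^2\ge1024\epsilon_1^4\ell^2/\tau\ge\epsilon_1^2\ell^2$. The exponent in \cite{WYH} is $\theta=3\nu\epsilon_2/(8\epsilon_3)>2$, and $\vartheta=4\theta/3>8/3$. Thus Theorem~\ref{thm:2} applies, and the last term of \eqref{eq:t2} is $\mathcal O(m^\theta/T^\theta)$. This is the term written $\mathcal O(p^\theta/T^\theta)$ in \cite{WYH}, where $m$ is taken to be $\mathcal O(p)$.

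\emph{Theorem~3.} The contraction factor in \cite{WYH} is $\frac12+\frac12\max\{1-\tilde\varepsilon_{15},\tilde\varepsilon^2\}$, where $\tilde\varepsilon_{15}\le\min\{8a_2,\nu\alpha\}/(4\varepsilon_6)$ and $\varepsilon_6\ge(1+\epsilon_1)/2$. Therefore $\tilde\varepsilon_{15}\le\min\{b,\nu\alpha\}/4$, and that factor is at least our $\varepsilon$. \qed

\end{document}
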